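# The Number of Quantized Contexts Needed for Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— The context quantization scheme of Sivaramakrishnan and Weissman sorts noisy symbols into $M$ classes according to their contexts and applies a context-free denoiser to each class. We determine what this restriction costs when the quantizer is chosen as well as possible. For bounded signals in Gaussian noise and the loss $|x-\hat x|^p$, the worst-case excess over the best unquantized sliding window denoiser follows one of three laws. It is of order $(\log\log M/\log M)^2$ for $p<1$, and of order $(\log M)^{-2p}$ when $p\ge1$ is not an even integer. For even $p$ it equals $\exp(-(1+o(1))\sqrt{2\log M\log\log M})$. The upper bounds hold for every context length, with a bank of denoisers fixed in advance. The lower bounds hold once the context length exceeds a constant times $\log M$, both for individual sequences and for stationary sources.**

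## I. Introduction

Suppose that a bounded real-valued signal is observed through a known memoryless channel. The DUDE [3] and its continuous-amplitude counterpart [2] learn to estimate each clean symbol from its noisy version and its *context*, the $k$ noisy symbols on either side. To make long contexts affordable, Sivaramakrishnan and Weissman [1] quantize the context to one of $M$ values, leave the middle symbol unquantized, and run a bank of $M$ context-free denoisers. They compare this scheme with $D_k^M$, the least loss of a denoiser of that form, and obtain universality by letting $k$ and $M$ grow.

How large must $M$ be for $D_k^M$ to come within $\epsilon$ of the unquantized optimum $D_k$? Quantizing each context symbol finely makes $M$ at least exponential in $k$, whereas the experiment in [1] uses $M=10$. We answer the question for Gaussian noise and all losses $|x-\hat x|^p$. The number of classes needed is bounded independently of $k$, and its worst-case value is as follows.

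| Exponent | $\log M$ needed for excess loss $\epsilon$ |
|---|---|
| $0<p<1$ | $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$ |
| $p\ge1$, not an even integer | $\Theta(\epsilon^{-1/(2p)})$ |
| $p=2,4,6,\dots$ | $(\frac14+o(1))\log^2(1/\epsilon)/\log\log(1/\epsilon)$ |

Thus squared error needs quasi-polynomially many classes, absolute error needs $\exp(\Theta(\epsilon^{-1/2}))$, and polynomially many never suffice.

The closest earlier results concern finite alphabets. Tal [4] and Kartowsky and Tal [5] showed that quantizing an observation of a $q$-ary input costs $\Theta(M^{-2/(q-1)})$ in mutual information in the worst case; see also [6]. Varshney and Varshney [7], [8] introduced the quantization of priors under excess Bayes risk and found power laws for finitely many hypotheses. Our single-letter problem is an infinite-dimensional version of theirs. Lee, Raginsky and Moulin [9] treat squared error when the entire observation is quantized. There the quantizer describes an estimate, while here it must describe a function of the middle symbol.

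For $p=2$ the excess loss is a Fisher divergence between Gaussian mixtures. Their entropy and its relation to this divergence are studied in [10], [11], [12], and the order of $\log M$ for $p=2$ is the one those works suggest. Our treatment of even $p$ uses the same Hermite expansion as [12], [13]. To our knowledge the laws for $p\ne2$, the constant $\frac14$, and the consequences for context quantization are new. Even exponents are also exceptional in the estimation of $L_p$ norms [14].

Section II sets up the problem. Section III constructs small banks that contain a nearly optimal denoiser for every prior. Section IV constructs large families of priors, no two of which can share a denoiser. Section V transfers both bounds to the semi-stochastic and stochastic settings.

## II. Problem Setting and Notations

Let $Y_i=x_i+Z_i$, where $x_i\in I=[-A,A]$ and the $Z_i$ are independent with the standard normal density $\varphi$. The loss is $\Lambda(x,u)=|x-u|^p$, $p>0$, and $\Lambda_{\max}=(2A)^p$. An affine change of variables reduces any amplitude range and noise variance to this case. All denoisers are measurable and take values in $I$.

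Write $W_i=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$ for the context, and set
$$D_k(x^n)=\inf_g E\Big[\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda(x_i,g(W_i,Y_i))\Big].$$
Let $D_k^M(x^n)$ be the same infimum restricted to $g(w,y)=g_{Q(w)}(y)$, with $Q:\mathbb R^{2k}\to\{1,\dots,M\}$. Unlike [1], we also minimize over $Q$, so our lower bounds apply to every quantizer. For a stationary source $\mathbf X$, define $D_k(\mathbf X)$ and $D_k^M(\mathbf X)$ using the expected loss at time $0$.

A *prior* is a probability measure on $I$, and a *rule* is a measurable map $g:\mathbb R\to I$. Put $e_y(x)=e^{xy-x^2/2}$, so that $\varphi(y-x)=\varphi(y)e_y(x)$. For a finite signed measure $\mu$ on $I$ let
$$\Psi_\mu(y,u)=\int|x-u|^pe_y(x)\,d\mu(x),\qquad m_j(\mu)=\int x^j\,d\mu(x).$$
The Bayes rule $g_F(y)$ of a prior $F$ is the smallest minimizer of $\Psi_F(y,\cdot)$. The excess loss of a rule $g$ is
$$R(F,g)=\int\big[\Psi_F(y,g(y))-\Psi_F(y,g_F(y))\big]\varphi(y)\,dy.\tag{1}$$
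For $p\ge1$ we also use
$$s(z)=\operatorname{sgn}(z)|z|^{p-1},\qquad S_\mu(y,u)=\int s(x-u)e_y(x)\,d\mu(x).$$
Then $\Psi_F(y,\cdot)$ is convex, and $-pS_F(y,u)$ is a subgradient at $u$.

For even $p$, let $H_\mu(y)=\int e_y\,d\mu$. In terms of the Hermite polynomials, which are orthogonal in $L^2(\varphi)$ with $\int \mathrm{He}_j^2\varphi=j!$,
$$H_\mu^{(l)}=\sum_{j\ge0}\frac{m_{j+l}(\mu)}{j!}\mathrm{He}_j,\qquad S_\mu(y,u)=\sum_{l=0}^{p-1}\binom{p-1}{l}(-u)^{p-1-l}H_\mu^{(l)}(y).\tag{2}$$

Let $M^+(\epsilon)$ be the least size of a *bank* of rules that contains, for every prior $F$, some $g$ with $R(F,g)\le\epsilon$. Call a family of priors *$\epsilon$-separated* if no rule has excess loss at most $\epsilon$ for two of its members. Let $M^-(\epsilon)$ be the largest size of such a family. Clearly $M^-(\epsilon)\le M^+(\epsilon)$.

Throughout, $\epsilon$ is small and $L=\log(1/\epsilon)$. The positive constants $c,C$ depend only on $A$ and $p$ and may change from line to line.

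## III. Banks of Context-Free Denoisers

### A. Construction of the Banks

*1) Step rules.* Let $\alpha=\min(p,1)$, $0<h<1/2$ and $0\le\tau<h$. Put $t_j=\tau+jh$, and divide the real line into the bins
$$\{y:\ t_j-h/2\le\arctan y<t_j+h/2\}.$$
At most $C/h$ bins are nonempty. The first bank consists of all rules that are constant on these bins for some $\tau$ that is a multiple of $h^3$, with values in a fixed grid of mesh $h^{2/\alpha}$ in $I$. Its size is at most $\exp(Ch^{-1}\log(1/h))$.

*2) Bayes rules of clustered priors.* For $p\ge1$ define the seminorm
$$\|\mu\|_*^2=\int_{\mathbb R}\int_I\big(S_\mu^2+(\partial_yS_\mu)^2\big)e^{(3A+1)|y|}\varphi(y)\,du\,dy.$$
Concentrated priors need finer clustering, so we sort priors by location and spread:
$$\mathcal K(a,\rho)=\Big\{F:\int|x-a|^p\,dF\le\rho^p\Big\}.$$
Here $a$ ranges over a grid of mesh $\epsilon^{1/p}$ in $I$, and $\rho$ over the numbers $2^j\epsilon^{1/p}\le4A$, $j\ge0$. There are at most $e^{CL}$ pairs $(a,\rho)$. Partition each $\mathcal K(a,\rho)$ into cells of $\|\cdot\|_*$-diameter at most $C\sqrt{\epsilon\rho^p}$, as in Lemma 3 below. The second bank consists of the constant rules $a$ and the Bayes rule of one prior from each cell.

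### B. Analysis

**Lemma 1:** For every prior, the first bank contains a rule with excess loss at most $Ch^2$.

*Proof:* Let
$$\Phi(t,u)=\int\Lambda(x,u)\varphi(\tan t-x)\sec^2t\,dF(x)$$
for $|t|<\pi/2$, and $\Phi=0$ otherwise. This function is $C^2$ in $t$, with $|\Phi|+|\partial_t^2\Phi|\le C$. The Bayes risk is $\int V$, where $V(t)=\min_u\Phi(t,u)$.

On bin $j$ use a minimizer of $\Phi(t_j,\cdot)$. In Taylor's formula about $t_j$ the linear term integrates to zero, so the risk is at most $h\sum_jV(t_j)+Ch^2$. The average of $h\sum_jV(t_j)$ over $\tau\in[0,h)$ is $\int V$. Hence the excess loss, averaged over $\tau$, is at most $Ch^2$.

Fix a $\tau$ that achieves this bound. Rounding it to a multiple of $h^3$ changes the rule on a set of $t$ of measure at most $Ch^2$. Rounding the values costs at most $Ch^2$, since $\Lambda$ is $\alpha$-Hölder. ∎

For the second bank, let $\kappa(F)=\min_{u\in I}\int|x-u|^p\,dF$. The function $\Psi_F$ need not be smooth or strongly convex in $u$. We obtain a quadratic bound from monotonicity in $y$ instead, the property underlying the monotone procedures of Karlin and Rubin [15].

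**Lemma 2:** For $p\ge1$ and priors $F,G$ with $\kappa(F)>0$,
$$R(F,g_G)\le C\|F-G\|_*^2/\kappa(F).$$

*Proof:* Put $\mu=F-G$. If $u$ lies strictly between $g_F(y)$ and $g_G(y)$, convexity gives $S_F(y,u)S_G(y,u)\le0$, and so $|S_F|\le|S_\mu|$ there. Therefore
$$R(F,g_G)\le p\int_I\int_{\mathbb R}|S_\mu|\,\mathbf 1\{|S_F|\le|S_\mu|\}\,\varphi(y)\,dy\,du.\tag{3}$$

Fix $u$ and an integer $j$, and let $b=\max_{y\in[j,j+1]}|S_\mu(y,u)|$. On $[j,j+1]$,
$$\partial_y\big(e^{-uy}S_F(y,u)\big)=\int|x-u|^pe^{(x-u)y-x^2/2}\,dF\ge c\,\kappa(F)e^{-2A|j|}.$$
So the part of $[j,j+1]$ on which $|S_F|\le b$ has length at most $Cbe^{3A|j|}/\kappa(F)$. The interval thus contributes at most
$$Cb^2e^{3A|j|}\max_{[j,j+1]}\varphi\,/\,\kappa(F)$$
to the inner integral in (3). Now $b^2\le2\int_j^{j+1}(S_\mu^2+(\partial_yS_\mu)^2)\,dy$, and $\varphi$ varies by a factor of at most $Ce^{|j|}$ on the interval. Sum over $j$ and integrate over $u$. ∎

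To count cells we use the Sobolev norm $\|\mu\|_{-p}^2=\int|\hat\mu(\xi)|^2(1+\xi^2)^{-p}d\xi$ and the following fact.

**(E)** For $p>1/2$ and every integer $N\ge1$, the measures on $[-1,1]$ of total variation at most one can be partitioned into at most $2^N$ sets of $\|\cdot\|_{-p}$-diameter at most $CN^{-p}$.

Indeed, by [16, Sec. 3.3], the $N$th entropy number of the Besov embedding $B^0_{1,\infty}(\Omega)\to B^{-p}_{2,2}(\Omega)$, with $\Omega=(-2,2)$, is of order $N^{-p}$. The measures in question are bounded in the first space. On distributions supported in $[-1,1]$, the second norm is equivalent to $\|\cdot\|_{-p}$.

**Lemma 3:** Let $p\ge1$, $a\in I$ and $\epsilon^{1/p}\le\rho\le4A$. Then $\mathcal K(a,\rho)$ can be partitioned into at most $\exp(C\epsilon^{-1/(2p)})$ cells of $\|\cdot\|_*$-diameter at most $C\sqrt{\epsilon\rho^p}$. For even $p$, $\exp((\frac14+o(1))L^2/\log L)$ cells suffice, uniformly in $a$ and $\rho$.

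*Proof: Step 1: comparison of norms.* Let $\chi$ be a smooth compactly supported function equal to one on $[-2A,2A]$. Since $s$ is homogeneous of degree $p-1$ and smooth away from zero, $|\widehat{\chi s}(\xi)|\le C(1+|\xi|)^{-p}$. On $I$ we have $S_\mu(y,\cdot)=-(\chi s)*(e_y\mu)$, so
$$\|S_\mu(y,\cdot)\|_{L^2(I)}\le C\|e_y\mu\|_{-p}\le Ce^{C|y|}\|\mu\|_{-p}.$$
The last inequality holds because multiplication by $\chi e_y$ has norm at most $C\int|\widehat{\chi e_y}(\xi)|(1+|\xi|)^pd\xi$. The same argument with $xe_y$ bounds $\partial_yS_\mu$. Thus $\|\mu\|_*\le C\|\mu\|_{-p}$.

*Step 2: short intervals.* Let $\mu$ be supported in $[a-r,a+r]$, where $\epsilon^{1/p}\le r\le4A$, and let $\nu$ be its image under $x\mapsto(x-a)/r$. Then
$$\|\mu\|_{-p}^2=r^{2p-1}\int|\hat\nu(\omega)|^2(r^2+\omega^2)^{-p}\,d\omega.$$
Put $q=\lceil p\rceil$. For $|\omega|\le1$, duality gives $|\hat\nu^{(q)}(\omega)|\le C\|\nu\|_{-p}$, and hence
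$$|\hat\nu(\omega)|\le\sum_{l<q}|m_l(\nu)|+C|\omega|^q\|\nu\|_{-p}.$$
Splitting the integral at $|\omega|=1$ yields
$$\|\mu\|_{-p}\le Cr^{p-1/2}\Big(\|\nu\|_{-p}+r^{-p}\sum_{l<q}|m_l(\nu)|\Big).$$
Refine the partition in (E) by quantizing these $q$ moments with step $(r/N)^p$. This splits the measures of total variation at most one on $[a-r,a+r]$ into $e^{C(N+L)}$ sets of $\|\cdot\|_{-p}$-diameter at most $Cr^{p-1/2}N^{-p}$.

*Step 3: shells.* Split $F\in\mathcal K(a,\rho)$ into its restriction to $|x-a|\le\rho$, numbered $j=0$, and its restrictions to $2^{j-1}\rho<|x-a|\le2^j\rho$, $j\ge1$. There are at most $CL$ pieces, and piece $j$ has mass at most $C2^{-jp}$.

Let $N=\lceil\epsilon^{-1/(2p)}\rceil$. Apply Step 2 to piece $j$ with $r=2^j\rho$ and $N_j=\lceil N2^{-j/(4p)}\rceil$, and take the common refinement. Its cells have diameter at most
$$C\sum_j2^{-jp}(2^j\rho)^{p-1/2}N^{-p}2^{j/4}\le C\rho^{p-1/2}N^{-p}\le C\sqrt{\epsilon\rho^p},$$
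where we used $p\ge1$. The logarithm of their number is at most $C(N+L^2)\le CN$. With Step 1, this proves the first claim.

*Step 4: even $p$.* We use (2), the Cauchy–Schwarz inequality, and the hypercontractive bound $\|\mathrm{He}_j\|_{L^4(\varphi)}\le3^{j/2}\sqrt{j!}$ [17, Ch. 5]. They give
$$\|\mu\|_*\le C\sum_{l\le p}\|H_\mu^{(l)}\|_{L^4(\varphi)}\le\sum_j\frac{C^{j+1}|m_j(\mu)|}{\sqrt{j!}}\le\sum_j\frac{C_1^{j+1}|m_j^a(\mu)|}{\sqrt{j!}},$$
where $m_j^a(\mu)=\int(x-a)^jd\mu$. The last step uses the binomial formula and $j!\ge i!(j-i)!$.

On $\mathcal K(a,\rho)$ we have $|m_j^a|\le(2A)^{j-p}\rho^p\le C^j\rho^{p/2}$ for $j\ge p$, and $|m_j^a|\le C$ for $j<p$. Cut the range of each $m_j^a$ into the fewest intervals of length at most $\sqrt{\epsilon\rho^pj!}/(2C_1)^{j+1}$. The resulting cells have diameter at most $\sqrt{\epsilon\rho^p}$, and the logarithm of their number is at most
$$CL+\sum_{j\ge0}\Big(\frac L2-\frac12\log j!+C(j+1)\Big)_+.$$
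Put $d=L/\log L$. Terms with $j>2d$ vanish. For $j=td\le2d$, we have $\log j!=(t+o(1))L$ uniformly. The sum is therefore $\frac{dL}2\big(\int_0^1(1-t)\,dt+o(1)\big)$, as claimed. ∎

**Theorem 1:** As $\epsilon\to0$,
$$\log M^+(\epsilon)\le\begin{cases}C\epsilon^{-1/2}L,&0<p<1,\\ C\epsilon^{-1/(2p)},&p\ge1,\\ (\frac14+o(1))L^2/\log L,&p\text{ even}.\end{cases}$$

*Proof:* The first case is Lemma 1. For $p\ge1$, Minkowski's inequality gives a grid point $a$ with
$$\|x-a\|_{L^p(F)}\le\kappa(F)^{1/p}+\epsilon^{1/p}.$$
If $\kappa(F)\le\epsilon$, the constant rule $a$ has risk at most $2^p\epsilon$. Otherwise $F\in\mathcal K(a,\rho)$ for an admissible $\rho\le4\kappa(F)^{1/p}$, and Lemma 2 shows that the rule chosen for its cell has excess loss at most $C\epsilon$. Lemma 3 bounds the size of the bank. Finally, replace $\epsilon$ by $\epsilon/C$. ∎

## IV. Separated Families of Priors

### A. Construction of the Families

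Below, $h$ is small. The constants $\theta,\beta,K$ are fixed in the proofs, separately for each family.

*1) Displaced atoms, for $p<1$.* Let $h=A/(2n)$ for an integer $n$, and let
$$z_j\in[jh,\ jh+\theta h^{2-p}],\qquad |j|\le n.$$
Let $\mu_z$ put mass $he^{z_j^2/2}$ at each $z_j$. Its total mass lies between two positive constants. Let $F_z$ be its normalization.

*2) Oscillating densities, for $p\ge1$ not even.* Let $q=\lceil p\rceil+1$. Take a smooth nonzero function $b\ge0$ supported in $[-1,1]$, scaled so that $\psi=b^{(q)}$ satisfies $|\psi|\le\theta/(2A)$. Place $N=\lfloor\beta/(Kh)\rfloor$ points $x_i$ in $[-\beta/2,\beta/2]$ with spacing $Kh$. For $v\in\{0,1\}^N$, let $F_v$ have the density
$$f_v(x)=\frac1{2A}+\sum_iv_i\,\psi\Big(\frac{x-x_i}h\Big),\qquad x\in I.$$

*3) A grid of moments, for even $p$.* Let $d=\lfloor L/\log L\rfloor$, and let $F_0$ be uniform on $I$. Let $P_i$ be the Legendre polynomials rescaled to $I$, so that $|P_i|\le1$ and $\int P_i^2\,dF_0=1/(2i+1)$. For $\lambda\in\mathbb R^d$, define a linear functional on polynomials of degree at most $d$ by $T_\lambda1=0$ and $T_\lambda x^j=\lambda_j$. Put
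$$dF_\lambda=\Big(1+\sum_{i=1}^d(2i+1)(T_\lambda P_i)P_i\Big)dF_0.$$
Then $m_j(F_\lambda)=m_j(F_0)+\lambda_j$ for $1\le j\le d$. The coefficients of $P_i$ are bounded by $C^i$, so $F_\lambda$ is a prior whenever all $|\lambda_j|\le c_1^d$, for a suitable $c_1>0$. We take all such $\lambda$ with $\lambda_j\in\delta\sqrt{j!}\,\mathbb Z$, where $\delta=\sqrt\epsilon\exp(L^{2/3})$.

### B. Analysis

For $p<1$, a good rule must locate the atoms much more precisely than their spacing. This produces the extra logarithm.

**Lemma 4:** For $p<1$, the first family contains a $ch^2$-separated subfamily of size at least $\exp(ch^{-1}\log(1/h))$.

*Proof:* Let $|y|\le1$, and write $\Psi(y,u)=\Psi_{\mu_z}(y,u)=h\sum_j|z_j-u|^pe^{z_jy}$. Consider the slopes
$$\sigma_i^z(y)=\frac{\Psi(y,z_{i+1})-\Psi(y,z_i)}{z_{i+1}-z_i},\qquad -n\le i<n.$$

*The undisplaced grid.* When $z_j=jh$ for all $j$, the slopes equal $e^{ihy}T_i(y)$, where
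$$T_i(y)=h^p\sum_{l=-n-i}^{n-i}a_le^{lhy},\qquad a_l=|l-1|^p-|l|^p.$$
Here $a_l>0$ for $l\le0$, $a_l<0$ for $l\ge1$, and $|a_l|\asymp(1+|l|)^{p-1}$. Consequently $c\le-T_i'\le C$, and
$$T_i-T_{i-1}=h^p\big(a_{-n-i}e^{-(n+i)hy}-a_{n-i+1}e^{(n-i+1)hy}\big)\ge ch.\tag{4}$$
Telescoping gives $T_i(0)=h^p((n+i+1)^p-(n-i)^p)$. So for a small constant $c_2$, every $T_i$ with $|i|\le c_2n$ has a zero $t_i\in[-\frac12,\frac12]$. Call these indices *central*.

For central $i$ and a small constant $c_3$, let $E_i=[t_i-2c_3h,\ t_i-c_3h]$. By (4) and the derivative bounds, on $E_i$ we have
$$T_j\le-ch\quad(j<i),\qquad T_j\ge ch\quad(j\ge i).\tag{5}$$
In particular, the intervals $E_i$ are disjoint.

*Displacements.* The quotient $(|z_{i+1}-z_j|^p-|z_i-z_j|^p)/(z_{i+1}-z_i)$ is bounded by $C(h(1+|i-j|))^{p-1}$ in absolute value. Its partial derivatives in $z$ are bounded by $C(h(1+|i-j|))^{p-2}$. Since $\sum_l(1+|l|)^{p-2}<\infty$, the displacements change each slope by at most
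$$C\theta h^{2-p}(h^{p-1}+1)\le C\theta h.$$
Fix $\theta$ small enough that the slopes $\sigma_j^z$ satisfy (5), with a smaller $c$, for every $z$. Then $\Psi(y,z_j)\ge\Psi(y,z_i)+ch^2$ for $y\in E_i$ and $j\ne i$.

*Points between atoms.* Put $\tau=h^{1/p}=o(h)$. Each term of $\Psi(y,\cdot)$ is concave on $[z_i,z_{i+1}]$. At $z_i+\tau$, the term $j=i$ exceeds its chord by at least $ch\tau^p=ch^2$. Thus $\Psi(y,z_i+\tau)\ge\Psi(y,z_i)+ch^2$ for $y\in E_i$, and likewise at $z_i-\tau$. The function $\Psi(y,\cdot)$ is concave between consecutive atoms and increases outward beyond the extreme ones. It follows that
$$\Psi(y,u)\ge\Psi(y,z_i)+ch^2\qquad\text{for }y\in E_i,\ |u-z_i|\ge\tau.\tag{6}$$

*Counting.* Displace only the $N\asymp1/h$ central atoms, by multiples of $2\tau$. Each has $B\asymp h^{-(1-p)^2/p}$ possible positions. Greedy selection gives at least $(B/4)^{N/2}$ configurations, any two of which differ in at least $N/2$ places. If $z_i\ne z_i'$, every $u$ is at distance at least $\tau$ from one of them. So for two selected configurations and any rule $g$, (1) and (6) give
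$$R(F_z,g)+R(F_{z'},g)\ge cN\cdot h\cdot h^2\ge ch^2.\qquad∎$$

For $p\ge1$ not even, the singularity of the loss makes the Bayes rule respond to fine oscillations of the prior.

**Lemma 5:** For $p\ge1$ not even, the second family contains a $ch^{2p}$-separated subfamily of size at least $e^{c/h}$.

*Proof:* Take $\theta\le\frac12$. For any member $F$, on $[-1,1]\times I$ we have $c\le-\partial_uS_F\le C$ and $|\partial_yS_F|\le C$. Indeed, $-\partial_uS_F$ equals $2f_v(u)e_y(u)$ for $p=1$, and $(p-1)\int|x-u|^{p-2}e_y\,dF$ for $p>1$. Hence $g_F(y)$ is the unique zero of $S_F(y,\cdot)$, and $g_F$ is $C$-Lipschitz on $[-1,1]$.

The uniform prior has $S_F(1,0)>0>S_F(-1,0)$. We can therefore fix $\theta$ and $\beta\le A/2$ so that $g_F([-1,1])\supset[-\beta,\beta]$ for every member $F$.

For members $F,G$ and any rule $g$,
$$\begin{aligned}R(F,g)+R(G,g)&\ge c\int_{-1}^1(g_F-g_G)^2\,dy\ge c\int_{-1}^1S_{F-G}(y,g_F(y))^2\,dy\\&\ge c\int_{-\beta}^{\beta}\min_{|y|\le1}S_{F-G}(y,u)^2\,du.\end{aligned}\tag{7}$$
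The first inequality is strong convexity. The second follows from $S_{F-G}(y,g_F)=S_G(y,g_G)-S_G(y,g_F)$. The third is the change of variables $u=g_F(y)$.

We claim that the continuous function $w(z)=\int s(t-z)\psi(t)\,dt$ is not identically zero. If $p$ is not an integer and $z<-1$, integration by parts gives
$$w(z)=(-1)^q(p-1)\cdots(p-q)\int(t-z)^{p-1-q}b(t)\,dt\ne0.$$
If $p$ is odd, then $s^{(p)}$ is a point mass of weight $2(p-1)!$ at zero, so $w=-2(p-1)!\,b'$. (For even $p$, $s$ is a polynomial and $w$ vanishes.) Fix a compact interval $U$ of positive length on which $|w|\ge c$, and take $K\ge4$ with $U\subset[-K/4,K/4]$.

The bump at $x_j$ contributes to $S_F(y,x_j+hz)$ the amount
$$h^p\int s(t-z)e_y(x_j+ht)\psi(t)\,dt.\tag{8}$$
For $z\in U$ this is $h^p(e_y(x_j)w(z)+O(h))$, of absolute value at least $ch^p$. For $|z|\ge3$ with $h|z|\le2A$, integrating by parts $q$ times bounds (8) in absolute value by
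$$Ch^p\sum_{l=0}^q|z|^{p-1-l}h^{q-l}\le Ch^p|z|^{-2}.$$
So on $x_i+hU$, the bumps other than the $i$th contribute at most $Ch^p/K^2$ in total. Fix $K$ large. Then $v_i\ne v_i'$ implies $|S_{F_v-F_{v'}}(y,u)|\ge ch^p$ for all $u\in x_i+hU$ and $|y|\le1$.

These intervals are disjoint and lie in $[-\beta,\beta]$. Thus (7) is at least $ch^{2p+1}$ times the Hamming distance of $v$ and $v'$. The Gilbert–Varshamov bound supplies $e^{N/8}$ words at mutual distance at least $N/4$, which proves the lemma. ∎

For even $p$, a rule that is good for two priors forces the difference of their transforms $H$ to nearly solve a linear differential equation.

**Lemma 6:** For even $p$, the third family contains an $\epsilon$-separated subfamily of size at least $\exp((\frac14-o(1))L^2/\log L)$.

*Proof:* The logarithm of the size of the family is at least
$$\sum_{j=1}^d\log\frac{c_1^d}{\delta\sqrt{j!}}=\Big(\frac14-o(1)\Big)\frac{L^2}{\log L}.$$
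By the pigeonhole principle, we can keep a fraction at least $e^{-CL}$ of it on which each $H_F^{(l)}(0)$, $0\le l\le p-2$, varies by at most $\sqrt\epsilon$. Let $F\ne G$ be two retained priors, and put $H=H_{F-G}$. By (2), $\int H^2\varphi\ge\delta^2$.

Suppose that $R(F,g)\le\epsilon$ and $R(G,g)\le\epsilon$. We have $0\le\partial_u^2\Psi_F\le Ce^{A|y|}$ on $I$, and $\partial_u\Psi_F$ vanishes at $g_F(y)$. So the bracket in (1) is at least $ce^{-A|y|}S_F(y,g(y))^2$, and likewise for $G$. Thus $\zeta(y)=S_{F-G}(y,g(y))$ satisfies
$$\int\zeta^2e^{-A|y|}\varphi\le C\epsilon.\tag{9}$$

By (2),
$$H^{(p-1)}+\sum_{l=0}^{p-2}\binom{p-1}l(-g)^{p-1-l}H^{(l)}=\zeta.$$
The coefficients are bounded, however irregular $g$ is. Gronwall's inequality for $(H,\dots,H^{(p-2)})$ gives
$$|H(y)|\le Ce^{C|y|}\Big(\sqrt\epsilon+\Big|\int_0^y|\zeta(t)|\,dt\Big|\Big).$$
Since $\varphi(t)\ge\varphi(y)$ for $t$ between $0$ and $y$, the Cauchy–Schwarz inequality and (9) yield $H(y)^2\varphi(y)\le C\epsilon e^{C|y|}$. Use this for $|y|\le2\sqrt L$, and use $|H(y)|\le2e^{A|y|}$ elsewhere. We obtain $\int H^2\varphi\le\epsilon e^{C\sqrt L}<\delta^2$, a contradiction. ∎

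Lemmas 4–6, Theorem 1 and the inequality $M^-\le M^+$ give the single-letter answer.

**Theorem 2:** As $\epsilon\to0$, both $\log M^-(\epsilon)$ and $\log M^+(\epsilon)$ are
$$\begin{cases}\Theta(\epsilon^{-1/2}L),&0<p<1,\\ \Theta(\epsilon^{-1/(2p)}),&p\ge1\text{ not even},\\ (\frac14+o(1))L^2/\log L,&p\text{ even}.\end{cases}$$

## V. The Cost of Quantizing Contexts

It remains to build a source whose short, noisy contexts identify the members of a separated family.

### A. Construction of the Source

Let $F_1,\dots,F_{2M}$ be $\epsilon$-separated. Fix an even integer $k_0$, words $c_1,\dots,c_{2M}\in\{-A,A\}^{k_0}$, and a large integer $\ell$.

- Segment $v$ has length $2\ell$. Its even positions carry *data*, drawn independently from $F_v$. Its odd positions carry *pilots*, which run periodically through $c_v$.
- Concatenate segments $1,\dots,2M$, repeat this pattern with fresh data, and apply a uniformly random shift within one period.

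The resulting source $\mathbf X$ is stationary and ergodic.

Consider the $k_0$ context symbols at offsets $\pm1,\pm3,\dots,\pm(k_0-1)$, in their natural order. Say that $v$ *passes* if their inner product with some cyclic shift of $c_v$ is at least $k_0A^2/2$. The test is *correct* if exactly $v$ passes at a data position of segment $v$, or if nothing passes at a pilot position.

### B. Analysis

**Lemma 7:**

(a) If $M^+(\epsilon)\le M$, then $D_k^M-D_k\le\epsilon$ for every $k$, every individual sequence and every stationary source.

(b) If $M^-(\epsilon)\ge2M$, there is a stationary ergodic source with $D_k^M(\mathbf X)-D_k(\mathbf X)\ge\epsilon/8$ for all $k\ge C\log(M/\epsilon)$. For almost every realization $\mathbf x$, the difference $D_k^M(x^n)-D_k(x^n)$ converges to the same quantity.

*Proof:* (a) Let $(X,W,Y)$ be the clean symbol, context and noisy symbol at time $0$, or at a uniformly random position of the individual sequence. In both cases $Y-X$ is standard normal and independent of $(X,W)$. If $F_w$ is the law of $X$ given $W=w$, then
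$$D_k^M-D_k=\inf_{g_1,\dots,g_M}E\min_mR(F_W,g_m)\le\epsilon.\tag{10}$$

(b) Draw the words independently and uniformly. The origin lies within $k_0$ of a segment boundary with probability at most $k_0/\ell$. Away from the boundaries, at a data position of segment $v$, the tested symbols are a noisy cyclic shift of $c_v$. So $v$ fails with probability at most $e^{-k_0A^2/8}$.

Any word that should fail is independent of the tested symbols. Given their clean values, the inner product with a fixed shift of that word is a sum of $k_0$ independent centered terms, each sub-Gaussian with variance proxy $A^2(A^2+1)$. The test is therefore incorrect with probability
$$P_e\le k_0/\ell+(1+2Mk_0)e^{-ck_0}.$$
Choose $k_0\asymp\log(M/\epsilon)$ and $\ell$ large enough, and fix words for which $\Lambda_{\max}P_e\le\epsilon/8$.

Now let $k\ge k_0$, and take any denoiser $g_{Q(W)}(Y)$. A genie replaces its output by $g_{F_v}(Y)$ at the data positions of segment $v$. Given the shift, $(X_0,Y_0)$ is independent of $W$. The genie thus lowers the expected loss by at least
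$$\frac12\cdot\frac1{2M}\sum_{v=1}^{2M}\min_mR(F_v,g_m)\ge\frac\epsilon4,$$
because each $g_m$ has excess loss at most $\epsilon$ for at most one $v$.

A sliding window denoiser can make the same replacement whenever exactly one $v$ passes. It agrees with the genie when the test is correct. Hence $D_k^M-D_k\ge\epsilon/4-\Lambda_{\max}P_e\ge\epsilon/8$.

Finally, the empirical law of the $(2k+1)$-blocks of almost every realization converges weakly to the law of $X_{-k}^k$. The expected loss given the clean block is bounded and equicontinuous in that block over all sliding window denoisers, since Gaussian shifts are continuous in total variation. The risks therefore converge uniformly over denoisers, and so do both infima. ∎

We can now state the result in the semi-stochastic setting. Let
$$\Delta(k,M)=\sup_{n>2k}\ \sup_{x^n\in I^n}\big[D_k^M(x^n)-D_k(x^n)\big].$$

**Theorem 3:** There is a constant $C_0$ such that, as $M\to\infty$, uniformly in $k\ge C_0\log M$,
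$$\Delta(k,M)=\begin{cases}\Theta\big((\log\log M/\log M)^2\big),&0<p<1,\\[2pt] \Theta\big((\log M)^{-2p}\big),&p\ge1\text{ not even},\\[2pt] \exp\big(-(1+o(1))\sqrt{2\log M\log\log M}\big),&p\text{ even}.\end{cases}\tag{11}$$
The upper bounds hold for all $k$.

*Proof:* Invert the estimates of Theorem 2 and apply Lemma 7. For even $p$, the relation $\log M\sim L^2/(4\log L)$ gives $\log L\sim\frac12\log\log M$, and so $L^2\sim2\log M\log\log M$. In each case the relevant $\epsilon$ exceeds $1/M$ for large $M$, so $C_0\log M$ is a sufficient context length. ∎

The stochastic setting obeys the same laws.

**Theorem 4:** Theorem 3 remains true with $\Delta(k,M)$ replaced by $\sup_{\mathbf X}[D_k^M(\mathbf X)-D_k(\mathbf X)]$, where the supremum is over stationary sources or over stationary ergodic ones. The rates in (11) also hold for
$$\sup_{\mathbf X}\Big[\lim_{k\to\infty}D_k^M(\mathbf X)-\lim_{k\to\infty}D_k(\mathbf X)\Big].$$

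*Proof:* The first claim follows from Lemma 7 as before. For the second, both losses are nonincreasing in $k$, and the source in Lemma 7(b) does not depend on $k$. ∎

*Remark 1 (short contexts):* Some growth of $k$ is necessary for (11). Bayes' formula gives $F_w\le e^{2A\|w-w'\|_1}F_{w'}$, and hence $R(F_w,g_{F_{w'}})\le C\|w-w'\|_1$. Quantize each context symbol to $r=\lfloor M^{1/(2k)}\rfloor$ equally spaced levels in $[-\sqrt r,\sqrt r]$. The mean absolute error per symbol is at most $C/\sqrt r$, so $\Delta(k,M)\le CkM^{-1/(4k)}$. When $p$ is not even, (11) therefore requires $k\ge c\log M/\log\log M$. We have not determined the exact rate for $k\ll\log M$.

*Remark 2 (several partitions):* The large values of $M$ arise because one partition of the contexts must serve every value of the middle symbol. Averaging the proof of Lemma 1 over $F_W$ gives a single offset $\tau$ with mean excess loss at most $Ch^2$. For each bin $j$, let $Q_j(w)$ be the rounded output on that bin for the prior $F_w$. Taking $h\asymp\sqrt\epsilon$ yields $O(\epsilon^{-1/2})$ context quantizers with $O(\epsilon^{-1/\alpha})$ levels each. Using $Q_j$ when the middle symbol falls in bin $j$ comes within $\epsilon$ of $D_k$. With this change to the architecture, polynomially many classes in total suffice for every $p$ and $k$.

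These results concern the loss attainable with the best quantizer. They do not address how to learn that quantizer from noisy data.
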